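\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{\LARGE \bf Shortest Paths of Bounded Curvature in Space with the Pitch Confined to an Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We seek a shortest path in space whose radius of curvature is at least $\rho$ and whose pitch stays in an interval of width $\Gamma$. The interval has level flight in its interior and excludes vertical flight. The headings at the two targets may also be confined to intervals. We prove that some shortest path consists of segments, circular arcs, helices at a pitch limit and helicoidal arcs, and that the number of arcs is bounded in terms of the pitch limits alone. We solve the problem exactly when the horizontal displacement is farther than $(8+6\Gamma)\rho$ from the two rays opposite to the central end headings. The length is then the value of a concave maximization in three variables. Either it has a closed form, or the shortest path is unique and has at most nine arcs, and at most seven if the limits are symmetric. Both counts are attained.
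\end{abstract}

\section{Introduction}

Routes for unmanned aircraft are commonly built from shortest paths of bounded curvature. In the plane, Dubins \cite{dubins} showed that such a path has at most three arcs, and the minimum principle \cite{pontryagin} gives another proof \cite{bcl}. Manyam, Rathinam, Casbeer and Garcia \cite{interval} allowed the two end headings to range over intervals, as needed for lower bounds on tours \cite{tsp}. They obtained the solution from the complementary slackness conditions at the targets. An aircraft is also subject to an interval constraint that holds along the whole path, since it cannot climb or dive too steeply. This article studies the resulting problem. We are given two targets in space, a pitch and an interval of headings at each, and a pitch interval $[\gamma^-,\gamma^+]$. We seek a shortest path between the targets whose radius of curvature is at least $\rho$ and whose pitch never leaves $[\gamma^-,\gamma^+]$.

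Two simpler models have been analyzed. Without the pitch constraint, Sussmann \cite{sussmann} proved that a shortest path is a helicoidal arc or has at most three circular or straight pieces. In the Dubins airplane \cite{chitsaz,lim}, the climb rate is bounded but may jump, so the curvature is not bounded. For the problem with both constraints, there are constructions of feasible paths \cite{wang,vana}, lower and upper bounds \cite{vana}, and numerical optimization \cite{herynek}. The model in \cite{kumar} bounds the pitch rate instead of the pitch. We know of no earlier description of the shortest paths under both constraints, or proof that finitely many arcs suffice.

We prove a bound on the number of arcs that holds for all targets. We also give the exact solution outside an explicit region, which contains the short-range instances and the U-turns. Inside that region we do not determine the best bound. The slackness multiplier is now a measure, and the main step is to limit how often a path can meet the pitch limits. Our proof of global optimality starts from an identity that Moser \cite{moser} used for curves of least maximum curvature, and combines it with the classical identity of Picone. The closed-form case is the counterpart of the high-altitude case of \cite{chitsaz}.

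\section{Notations}

We scale lengths so that $\rho=1$. Throughout,
\[
-\pi/2<\gamma^-<0<\gamma^+<\pi/2,\qquad \Gamma=\gamma^+-\gamma^-.
\]
The unit vector with heading $\psi$ and pitch $\gamma$ is
\[
u=(\cos\gamma\cos\psi,\ \cos\gamma\sin\psi,\ \sin\gamma).
\]
Put $E=(-\sin\psi,\cos\psi,0)$, $N=\partial u/\partial\gamma$ and $e_3=(0,0,1)$. Let $\Sigma$ be the band $\gamma^-\le\gamma\le\gamma^+$ of the unit sphere.

A \emph{path} of length $T$ is identified with its unit tangent, a $1$-Lipschitz map $u:[0,T]\to\Sigma$. Its \emph{displacement} is $\int_0^Tu\,dt$. The \emph{end conditions} require pitch $\gamma_i\in[\gamma^-,\gamma^+]$ and a heading in $\Theta_i=[\psi_i-\alpha_i,\psi_i+\alpha_i]$ at target $i=1,2$, where $0\le\alpha_i\le\pi$. A path is \emph{admissible} if it meets the end conditions and its displacement is the vector $p$ from target 1 to target 2. The horizontal part of $p$ is $\hat p$.

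There are four kinds of arcs.
\begin{itemize}
\item $S$ is a straight segment.
\item $C$ is an arc of a unit circle.
\item $B$ is a helix at a pitch limit: $\gamma\equiv\gamma^\pm$ and $\psi'$ is constant, with $|\psi'|=1/\cos\gamma^\pm$.
\item $H$ has curvature one and torsion $-j/\nu^2$, where $j\ne0$ and $h\ge0$ are constants and $\nu>0$ solves
\begin{equation}\label{eq:nu}
\nu''+\nu=h+j^2/\nu^3 .
\end{equation}
\end{itemize}
The arcs $H$ are the helicoidal arcs of \cite{sussmann}. A \emph{degenerate form} of a word in these letters omits some arcs or replaces an $H$ by a $C$.

Let $P_T$ be the compact set of displacements of the paths of length $T$ that meet the end conditions. For $c\in\mathbb R^3$ put
\[
\sigma_T(c)=\max_{x\in P_T}c\cdot x,\qquad h_c=\max_{u\in\Sigma}c\cdot u .
\]
Note that $h_c>0$ for $c\neq0$. If $c$ is not vertical, $h_c$ is attained at a single point $\bar u=\bar u(c)$. It has the heading of $c$, and its pitch is the point of $[\gamma^-,\gamma^+]$ nearest to the pitch of $c$.

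\section{Main Results}

\begin{theorem}\label{thm:far}
Let $D=8+6\Gamma$. Suppose that $\hat p$ is at distance greater than $D$ from each of the two rays $\{-s(\cos\psi_i,\sin\psi_i):s\ge0\}$, $i=1,2$. Then the length of a shortest admissible path is
\begin{equation}\label{eq:dual}
T^*=D+\max\{c\cdot p-\sigma_D(c):\ h_c\le1\},
\end{equation}
and at least one of the following holds.
\begin{enumerate}[{Case} 1:]
\item The shortest path is unique and is $HBC\,S\,CBH$ or a degenerate form.
\item The shortest path is unique, $\gamma^+\ne-\gamma^-$, and the path has a segment $S$ at the pitch limit of smaller absolute value. Read outward from $S$, each side is $CBH$, $BHBH$ or a degenerate form.
\item After reflecting the problem in a horizontal plane if necessary,
\begin{equation}\label{eq:steep}
\begin{split}
T^*={}&2\gamma^+-\gamma_1-\gamma_2\\
&+\frac{p_3+2\cos\gamma^+-\cos\gamma_1-\cos\gamma_2}{\sin\gamma^+}.
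\end{split}
\end{equation}
Some shortest path consists of a vertical $C$, at most four arcs $B$ or $S$ at pitch $\gamma^+$, and a vertical $C$. Either $C$ may be absent.
\end{enumerate}
In Cases 1 and 2, the heading at target $i$ is the point of $\Theta_i$ nearest to the heading of $S$. On each side of $S$ the heading is monotone and changes by less than $\pi$.
\end{theorem}

\begin{theorem}\label{thm:all}
There is a number $M$, depending only on $\gamma^-$ and $\gamma^+$, such that for every $p$ and all end conditions some shortest admissible path consists of at most $M$ arcs $S$, $C$, $B$ and $H$.
\end{theorem}

\textbf{Remark:} Formula \eqref{eq:dual} maximizes a concave function over a convex body in $\mathbb R^3$. For pitch limits of $-15^\circ$ and $20^\circ$, $D$ is below $12$ turning radii. Section \ref{sec:special} shows that the seven arcs of Case 1 and the nine arcs of Case 2 can all be needed.

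\section{The minimum principle}

Let $h\ge0$ and $(h,c)\ne0$. A path is an \emph{extremal with multiplier} $(h,c)$ if
\[
\nu=h-c\cdot u\qquad\text{and}\qquad m=\nu\,u\times u'
\]
satisfy $|m|=\nu$ almost everywhere and, on $(0,T)$,
\begin{equation}\label{eq:m}
dm=c\times u\,dt+u\times e_3\,d\kappa .
\end{equation}
Here $\kappa$ is a finite measure that obeys complementary slackness: it is nonnegative where $\gamma=\gamma^+$, nonpositive where $\gamma=\gamma^-$, and zero elsewhere. Whenever $c$ is fixed, we rotate the horizontal axes so that $c=(c_1,0,c_3)$ with $c_1\ge0$.

\begin{lemma}\label{lem:pmp}
(a) Fix both end directions and the displacement. If the shortest length is finite and positive, some shortest path is an extremal.

(b) Let $c_1>0$ and $b\in\Sigma$ with $b_2>0$. There is an extremal from $\bar u$ to $b$ with $u_2\ge0$ and multiplier $(h_c+\eta,c)$. Here $\eta\ge0$, and $\eta=0$ unless the length exceeds $8\pi$.
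\end{lemma}

\begin{proof}
Let $G_k(u_3)=k\operatorname{dist}(u_3,[\sin\gamma^-,\sin\gamma^+])^2$, and write $x=\int_0^Tu\,dt$. Put
\begin{align*}
\Phi_k&=T+k|x-p|^2&&\text{in (a)},\\
\Phi_k&=h_cT-c\cdot x+\max(T-8\pi,0)^2&&\text{in (b)}.
\end{align*}
Minimize $\Phi_k+\int G_k\,dt$, with $T$ free, over all $1$-Lipschitz curves on the whole sphere with the given end values. Minimizers exist by the Arzel\`a--Ascoli theorem. In (b) we may replace $u_2$ by $|u_2|$.

The minima do not exceed the infimum of the constrained problem, so the lengths are bounded. A subsequence converges uniformly to a curve in $\Sigma$, which has displacement $p$ in (a). The limit therefore solves the constrained problem, and $\int G_k\,dt\to0$.

Apply the minimum principle \cite{pontryagin} to $x'=u$, $u'=\omega\times u$, $|\omega|\le1$. The final time is free and $x(T)$ is unconstrained, so a zero cost multiplier would make every adjoint variable vanish. The problem is therefore normal. With $h_k=\partial_T\Phi_k$ and $c_k=-\partial_x\Phi_k$, we get a vector $m_k\perp u$ along the $k$th minimizer such that
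\begin{gather*}
m_k\times u=|m_k|u',\qquad |m_k|=h_k-c_k\cdot u+G_k,\\
m_k'=c_k\times u+\kappa_k\,u\times e_3,\qquad \kappa_k=G_k'(u_3).
\end{gather*}
In (a), divide these relations by $|(h_k,c_k)|\ge1$. In (b), $c_k=c$ and $h_k=h_c+2\max(T_k-8\pi,0)$ is bounded. In both cases the multipliers converge to a nonzero limit along a subsequence.

The function $f=u_3\,m_k\cdot(u\times e_3)$ is bounded at both ends, where $G_k=0$, and
\[
f'=\kappa_ku_3(1-u_3^2)+O(1+|m_k|).
\]
For large $k$ the first term is at least a fixed positive multiple of $|\kappa_k|$, because $\gamma^-<0<\gamma^+$ and the curves stay away from the poles. Since $\int|m_k|\,dt$ is bounded, so is $\int|\kappa_k|\,dt$. Along a subsequence, $m_k$ converges boundedly and pointwise by Helly's theorem, while $\kappa_k\,dt$ and the derivatives $u'$ converge weakly. The relations above pass to the limit.
\end{proof}

We have $m=\nu(\cos\gamma\,\psi'N-\gamma'E)$ and $u\times e_3=-\cos\gamma\,E$. Put $Y=m\cdot e_3$ and $j=m\cdot c$. The components of \eqref{eq:m} along $e_3$, $c$ and $E$ give
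\begin{gather}
Y=\nu\cos^2\!\gamma\,\psi',\qquad Y'=c_1u_2,\label{eq:Y}\\
dj=c_1u_2\,d\kappa,\label{eq:j}\\
d(\nu\gamma')=-(c\cdot N+\nu\sin\gamma\cos\gamma\,\psi'^2)\,dt+\cos\gamma\,d\kappa.\label{eq:g}
\end{gather}
Define $\mu=c\cdot N+\nu\tan\gamma$. At a fixed pitch,
\begin{equation}\label{eq:mu}
\mu=\text{const}-2c_1\sin\gamma\cos\psi,\quad
\partial_\psi(\nu\,c\cdot N)=c_1u_2\,\mu .
\end{equation}

A \emph{contact} is a time in $(0,T)$ at which $\gamma=\gamma^\pm$. A \emph{free interval} is a component of the remaining times in $(0,T)$. A \emph{link} is a free interval whose two ends are contacts.

\begin{lemma}\label{lem:arcs}
Every extremal has the following properties.

(a) The vector $m$ is continuous, $\kappa$ has no atoms, and $\nu\gamma'=0$ at each contact. Thus $u$ is $C^1$ with $|u'|=1$ where $\nu>0$.

(b) On a free interval $j$ is constant. If $j\neq0$, the interval is one arc $H$. If $j=0$, it consists of finitely many arcs $C$, on which $\nu>0$, and arcs $S$, on which $\nu=0$. The plane of each $C$ is parallel to $c$, and a $C$ with $\nu=0$ at both ends has length at least $\pi$.

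(c) An interval of contacts with $\nu>0$ is an arc $B$, and on it $\cos\gamma\,d\kappa=\mu\,dt$.
\end{lemma}

\begin{proof}
(a) The one-sided limits of $m$ exist and have norm $\nu$, so $m$ does not jump where $\nu=0$. Consider an upper contact $t$ with $\nu>0$. By \eqref{eq:g}, $\gamma'(t+)\ge\gamma'(t-)$. Since $\gamma$ is maximal at $t$, also $\gamma'(t-)\ge0\ge\gamma'(t+)$. Both limits vanish, and $\kappa\{t\}=0$. Lower contacts are symmetric.

(b) Constancy of $j$ follows from \eqref{eq:j}. Where $\nu>0$, the pair $(u,m)$ solves a smooth differential equation. Let $n=u\times u'$ and write $u''=-u+\tau n$, where $\tau$ is the torsion. By \eqref{eq:m}, $(\nu u')'+c$ is parallel to $u$. Hence $\nu\tau=-c\cdot n=-j/\nu$, and $\nu''=-c\cdot u''$ gives \eqref{eq:nu}. If $j\ne0$, then $\nu=|m|$ never vanishes.

Let $j=0$. On each component of $\{\nu>0\}$, $u$ follows a great circle whose plane contains $c$, and $\nu=h-|c|\cos(t-t_0)$. Since $h\ge0$, a component with zeros at both ends has length at least $\pi$. There are thus finitely many components. On an interval where $\nu=0$ we have $c\neq0$ and $c\times u=0$, so $u$ is constant.

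(c) This follows from (a) and \eqref{eq:g}.
\end{proof}

For $c_1>0$, a \emph{swing} is an open interval of times on which $Yu_2\ne0$. On a swing $\nu>0$, and the heading moves strictly monotonically within $(0,\pi)$ or $(-\pi,0)$. We can then regard $w=\tan\gamma$ as a function of $\psi$. Since $u$ is a positive multiple of $(\cos\psi,\sin\psi,w)$, the quantity
\begin{equation}\label{eq:F}
F=w_{\psi\psi}+w
\end{equation}
has the sign of $\tau\psi'$. On a free interval this is the constant sign of $-j\psi'$.

\begin{lemma}\label{lem:swing}
(a) At most one link has both ends in a given swing, and such a link joins different pitch limits. A swing is therefore $HBHBH$ or a degenerate form.

(b) An arc $C$ or $H$ in a swing, with heading change $\Delta$, has length at most $\Delta+2\Gamma$. The bound is $\Delta+\Gamma$ if $F\le0$ and one end is at the upper limit.
\end{lemma}

\begin{proof}
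(a) Suppose that both ends of the link are at the upper limit. At these ends \eqref{eq:g} gives $\nu\gamma''=-\mu$ from inside the link, so $\mu\ge0$ at both. By \eqref{eq:mu}, $\mu>0$ at the points of the upper limit with intermediate headings, and $\nu\,c\cdot N$ is strictly monotone there. But at both ends $j=\pm\nu\,c\cdot N$ with the same sign, and $j$ is constant on the link. This is a contradiction. The lower limit is symmetric.

Now suppose that the link joins different limits and $F\le0$. Let $s$ be the heading change measured from the upper end. Then
\[
w_s(s)=-\tan\gamma^+\sin s+\int_0^sF(s')\cos(s-s')\,ds'<0
\]
for $0<s\le\pi/2$. As $w_s=0$ at the other end, the heading changes by more than $\pi/2$. If $F\ge0$, measure from the lower end instead. The heading changes by at most $\pi$ on a swing, so there is no room for two links.

(b) We may assume $u_2>0$ and $F\le0$, and it suffices to treat compact subarcs of the swing. The central projection $(-\cot\psi,\,w/\sin\psi)$ takes great circles to lines and takes the arc to a concave graph. Join the ends of the arc by a second curve that goes up a meridian, along the upper limit and down a meridian. Almost every line meets this curve at least as often as it meets the graph. By Crofton's formula on the sphere, the arc is no longer than this curve. Both bounds follow.
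\end{proof}

At a constant pitch $\gamma^\pm$, the horizontal projection of a path is an arbitrary planar path with turning radius at least $r=\cos^2\gamma^\pm$. Its length determines the change in altitude. Its circles of radius $r$ and its segments lift to arcs $B$ and $S$. We use the following result of Patsko, Pyatko and Fedotov \cite{patsko}.

\begin{fact}\label{fact}
Consider the states $(x,y,\psi)\in\mathbb R^3$ reached from a given state by planar paths of length exactly $L$ and turning radius at least $r$. Each boundary point of this set is reached by at most three arcs, each a segment or an arc of a circle of radius $r$.
\end{fact}

\begin{lemma}\label{lem:planar}
Keep the end points and end headings of such a planar path fixed. (a) The path can be replaced by one of the same length with at most four arcs. (b) If it contains a segment of length $4r$, it can be lengthened by any amount.
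\end{lemma}

\begin{proof}
(a) Let $s$ be the greatest distance that one can first go straight and still reach the final state with the remaining length $L-s$. It exists by compactness, and we may assume $s<L$. For $s'>s$ the final state lies outside the corresponding reachable set, and its distance from that set tends to zero as $s'\downarrow s$. Apply Fact \ref{fact} to the nearest points and take a limit.

(b) This is a standard elongation; see \cite{chen}. Replace part of the segment by three arcs of alternating sense with angles $\phi,2\phi,\phi$, where $0\le\phi\le\pi/2$. For $\phi=\pi/2$, also insert two segments of any equal length between these arcs.
\end{proof}

\section{Proof of Theorem \ref{thm:far}}

Fix a unit vector $c$ with $c_1>0$, and let $h=h_c$. On $\Sigma$, the function $\nu$ vanishes only at $\bar u$. Let $b\in\Sigma$ have heading $\psi_b\in[0,\pi)$. If $\psi_b>0$, a \emph{turn} to $b$ is an extremal $u:[0,t_b]\to\Sigma$ from $\bar u$ to $b$, with multiplier $(h,c)$, for which $(0,t_b)$ is a swing. If $\psi_b=0$, the turn is the meridian arc from $\bar u$ to $b$, run at unit speed.

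\begin{lemma}\label{lem:turn}
A turn to $b$ exists. Every turn has length at most $\pi+3\Gamma$ and is $CBH$, $BHBH$ or a degenerate form. Two arcs $B$ occur only if $\gamma^+\neq-\gamma^-$ and $\bar u$ is at the limit of smaller absolute value. If $\psi_b>0$, the first arc is a $B$, or it is a $C$ and $c=\bar u$.
\end{lemma}

\begin{proof}
The case $\psi_b=0$ is clear, so let $\psi_b>0$.

\emph{Existence.} Take the extremal of Lemma \ref{lem:pmp}(b). By \eqref{eq:Y}, $Y$ is nondecreasing. It is never negative, since the heading would then decrease from $0$ at the start. Let $t_0=\inf\{t:Y>0\}$. The heading is $0$ up to $t_0$, and the rest of the extremal is a swing.

Suppose $t_0>0$. Then $(\psi,Y)=(0,0)$ at $t_0$. If $h_c+\eta-c\cdot u$ were positive at $t_0$, uniqueness for the system \eqref{eq:Y} would keep $(\psi,Y)$ at zero beyond $t_0$. So $\eta=0$ and $u(t_0)=\bar u$, and we discard $[0,t_0]$. If $t_0=0$, Lemma \ref{lem:swing} bounds the length by $\pi+6\Gamma<8\pi$, so again $\eta=0$.

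\emph{Structure.} At the start of any turn $m=0$, so $j=0$. An isolated contact carries no mass of $\kappa$ and does not interrupt an arc. The first arc is therefore a $B$ or a $C$. If it is a $C$, then $u$ lies in a nonvertical plane that contains $c$ and $\bar u$. These two vectors have the same heading, so $c=\bar u$. By Lemma \ref{lem:swing}, it remains to treat a turn with two arcs $B$. They lie at different limits, and by symmetry we assume that the first is at the upper limit.

By \eqref{eq:j}, \eqref{eq:mu} and Lemma \ref{lem:arcs}(c), $j$ increases strictly on the first $B$. Hence $j>0$ and $F<0$ on the link that follows. On this link $w$ decreases until the first later zero of $w_\psi$. At that zero $w_{\psi\psi}\ge0$, so $w<0$. Until then
\[
(w^2+w_\psi^2)_\psi=2Fw_\psi>0 .
\]
Thus $w$ falls below $-\tan\gamma^+$, and $-\gamma^->\gamma^+$.

Suppose that this turn begins with a $C$, so that $c=\bar u$. Put $g=c_1u_3-c_3u_1$. Expanding $j=\nu\,c\cdot(u\times u')$ gives
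\[
(g/u_2)'=j/(\nu u_2^2).
\]
If the $C$ ends at heading $\psi_0$, then $w=\tan\gamma^+\cos(\psi-\psi_0)$ on it. So $c_3/c_1=\tan\gamma^+\cos\psi_0$, and $g=c_1\sin\gamma^+\sin^2\psi_0>0$ at its end. Since $j\ge0$ until the second $B$ begins, $g>0$ at that time too. There $\gamma=\gamma^-$, which forces $|c_3|/c_1>\tan|\gamma^-|$. This contradicts $c\in\Sigma$ and $-\gamma^->\gamma^+$. The turn thus begins with its first $B$, and $\bar u$ is at the upper limit.

\emph{Length.} At most two arcs are not of type $B$. If there are two, the sharper bound of Lemma \ref{lem:swing}(b), or its mirror image, applies to the first. An arc $B$ is no longer than its heading change. The total is at most $\pi+3\Gamma$.
\end{proof}

The next lemma shows that a turn is globally optimal, even against paths that start in other directions.

\begin{lemma}\label{lem:cert}
Let $u$ be a turn to $b$ of length $t_b>0$. Let $v\ne u$ be a path of the same length whose final pitch is that of $b$, and whose final heading is at angular distance at least $\psi_b$ from $0$. If $\psi_b>0$, assume that this heading is not $-\psi_b$. Then
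\[
\int_0^{t_b}c\cdot v\,dt<\int_0^{t_b}c\cdot u\,dt .
\]
\end{lemma}

\begin{proof}
Let $|\psi|\in[0,\pi]$ be the angular distance of the heading of $v$ from $0$. If $v(t_b)\ne b$, replace this heading by $\min(|\psi|,\psi_b)$. The result is a path that ends at $b$ and has a strictly larger integral. So we may assume $v(t_b)=b$.

If $\psi_b=0$, then $u(t)$ is the unique point nearest to $c$ within spherical distance $t_b-t$ of $b$. The claim follows pointwise.

Let $\psi_b>0$ and $z=v-u$. By \eqref{eq:m} there is a scalar function $\lambda$ with
\[
(\nu u')'=-c+\kappa'e_3-\lambda u,
\]
where $\kappa'$ is the density of $\kappa$. The constraints on $v$ give
\[
u\cdot z=-\tfrac12|z|^2,\quad u'\cdot z'\le-\tfrac12|z'|^2,\quad \kappa'z_3\le0 .
\]
Therefore
\[
c\cdot z\le-(\nu u'\cdot z)'-\tfrac12\big(\nu|z'|^2-\lambda|z|^2\big).
\]
The component $u_2$ is positive on $(0,t_b]$ and solves $(\nu u_2')'=-\lambda u_2$. Picone's identity then reads
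\[
\nu|z'|^2-\lambda|z|^2=\nu u_2^2\,|(z/u_2)'|^2+\big(\nu u_2'|z|^2/u_2\big)' .
\]
Integrate over $[\varepsilon,t_b]$. The boundary terms at $t_b$ vanish because $z(t_b)=0$. For both possible first arcs in Lemma \ref{lem:turn}, $\nu=O(t^2)$ and $u_2/t$ has a positive limit at $0$. So the boundary terms at $\varepsilon$ tend to zero, and
\[
\int_0^{t_b}c\cdot z\,dt\le-\frac12\int_0^{t_b}\nu u_2^2\,|(z/u_2)'|^2dt .
\]
The right side vanishes only if $z/u_2$ is constant, and then $z=0$.
\end{proof}

Call $c$ \emph{regular} if it is not vertical and its heading is not opposite to $\psi_1$ or $\psi_2$. For such $c$, each $\Theta_i$ has a unique point nearest to the heading of $c$, at an angle less than $\pi$. Let $b_i$ be the direction with this heading and pitch $\gamma_i$.

For $T\ge D$, define a path $U_{c,T}$ of length $T$ as follows. Its tangent runs through the turn to $b_1$ in reverse, rests at $\bar u$, and then runs through the turn to $b_2$. Turns to negative headings are defined by reflection. The two turns have total length at most $2\pi+6\Gamma<D$.

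Apply Lemma \ref{lem:cert} on the two turns, and $c\cdot v\le h_c$ between them. This shows that $U_{c,T}$ is the only path of length $T$ that meets the end conditions and attains $\sigma_T(c)$. Only its straight part depends on $T$, so
\begin{equation}\label{eq:lin}
\sigma_T(c)=\sigma_D(c)+(T-D)h_c\qquad(T\ge D).
\end{equation}
By continuity, \eqref{eq:lin} holds for all $c$.

Define $T^*$ by \eqref{eq:dual}. Since $|p|>D$ and $\sigma_D(c)\le D|c|$, the maximum is positive. It is attained at some $c$ with $h_c=1$, which we now fix. For $T\ge D$, \eqref{eq:lin} shows that $p\in\conv P_T$ if and only if $T\ge T^*$. Every admissible path has length at least $|p|>D$, and hence at least $T^*$. Also $c\cdot p=\sigma_{T^*}(c)$. Thus $p$ is a convex combination of points of $P_{T^*}$ that maximize $c\cdot x$. There are three possibilities.

\emph{1) The vector $c$ is regular.} Then $p$ is the displacement of $U_{c,T^*}$, and this is the only shortest path. Lemma \ref{lem:turn} gives Case 1 or Case 2, together with the statement about headings.

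\emph{2) The vector $c$ is neither regular nor vertical.} Take $d$ outside the vertical plane through $c$. For small $\varepsilon>0$ the vector $c+\varepsilon d$ is regular. Let $x_\varepsilon$ be the displacement of $U_{c+\varepsilon d,T^*}$. We have $(c+\varepsilon d)\cdot(x_\varepsilon-p)\ge0$ and $c\cdot(x_\varepsilon-p)\le0$, so $d\cdot p\le d\cdot x_\varepsilon$.

Let $K$ be the convex set of points within distance $D$ of the segment from $0$ to $T^*\bar u(c)$. Every limit point of $x_\varepsilon$ as $\varepsilon\to0$ lies in $K$. Hence $d\cdot p\le\max_{x\in K}d\cdot x$ for a dense set of $d$, and so $p\in K$. The heading of $\bar u(c)$ is opposite to $\psi_1$ or $\psi_2$. This contradicts the hypothesis on $\hat p$.

\emph{3) The vector $c$ is vertical.} Suppose that it points up. A path of length $T=T^*$ maximizes the altitude exactly when
\begin{equation}\label{eq:ramp}
\gamma(t)=\min(\gamma^+,\ \gamma_1+t,\ \gamma_2+T-t).
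\end{equation}
Equating its altitude to $p_3$ gives \eqref{eq:steep}. Such a path consists of two vertical arcs $C$, of total length at most $2\Gamma$, and a middle part at pitch $\gamma^+$. Let $Q_L$ be the set of horizontal displacements of the paths of this form that meet the end conditions and whose middle part has horizontal length $L$. Then $\hat p\in\conv Q_{L^*}$, where $L^*$ corresponds to $T^*$.

Let $d$ be a horizontal unit vector and let $L\ge2\pi r$, with $r=\cos^2\gamma^+$. Comparing headings pointwise identifies the maximizers of $d\cdot x$ over $Q_L$. Their end headings are nearest to $d$, and their middle part is $BSB$, with $S$ along $d$ and both turns made the short way. The maximizer is unique unless $d$ is opposite to $\psi_1$ or $\psi_2$. Every maximizer lies within $2\Gamma+4r$ of the ray along $d$. The maximum grows with slope one in $L$.

Let $L\le L^*$ be the least value, not below $2\pi r$, with $\hat p\in\conv Q_L$. This membership forces $L\ge|\hat p|-2\Gamma>2\pi r$. Hence $\hat p$ is on the boundary of $\conv Q_L$, with some outer normal $d$. By the hypothesis on $\hat p$, $d$ is not opposite to $\psi_1$ or $\psi_2$. So $\hat p$ is the unique maximizer. The horizontal length of its segment is at least $|\hat p|-2\Gamma-4r>4r$. By Lemma \ref{lem:planar}, the middle part can be lengthened to $L^*$ and then reduced to four arcs. The result is an admissible path of length $T^*$, which gives Case 3. \hfill$\square$

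\section{Proof of Theorem \ref{thm:all}}

In this section, all constants depend only on $\gamma^-$ and $\gamma^+$. Let $\beta=\max(\gamma^+,-\gamma^-)$. We first bound the number of arcs in terms of the length.

\begin{lemma}\label{lem:count}
A shortest path of length $T$ can be replaced by one with the same end directions, displacement and length that has $O(1+T)$ arcs.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:pmp}(a), assume that the path is an extremal, with $|c|=1$ or $c=0$. It suffices to show that it has $O(1+T)$ links. Lemma \ref{lem:arcs}(b) then bounds the number of arcs in the free intervals, and Lemma \ref{lem:planar}(a) replaces each interval of contacts by at most four arcs.

First, $Y$ cannot vanish throughout a link. At a contact $|Y|=\nu\cos\gamma$, so $\nu$ would vanish at both ends. By Lemma \ref{lem:arcs}(b), the link would contain a $C$ of length at least $\pi$. Its heading would be constant by \eqref{eq:Y}, which is impossible in $\Sigma$.

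Suppose $c_1=0$. Then $Y$ is constant, and we may assume $Y\ne0$, so that $\nu>0$. If $c=0$, a link is a $C$ with $\gamma'=0$ at both ends, and its length is at least $\pi$. If $c\ne0$, the function $f=(\nu^2)'$ vanishes at both ends of a link but not identically. Equation \eqref{eq:nu} and the identity $\nu'^2+(h-\nu)^2+j^2/\nu^2=|c|^2$ give
\[
f''+(4-3h/\nu)f=0 .
\]
Since $h\ge0$, Sturm comparison shows that the link has length at least $\pi/2$.

Suppose $c_1>0$. We show that, for a small constant $\delta$, a closed time interval $J$ of length at most $\delta$ contains a bounded number of links. This gives $O(1+T)$ links in all.

Assume first that the zeros of $Y$ in $J$ form an interval, possibly empty. On each side of it the heading is strictly monotone and changes by less than $\pi$, so $u_2$ vanishes at most once. Thus at most four points cut the interior of $J$ into swings and an interval on which $Y=0$. Lemma \ref{lem:swing}(a) and the observation above bound the number of links.

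Otherwise, $J$ contains an interval $I$ with $Y=0$ at its ends and $Y\ne0$ inside. By \eqref{eq:Y}, the heading passes through $\pi$ modulo $2\pi$ at some $t_0\in I$. Take $\psi(t_0)=\pi$ and put $A=\max_I|\psi-\pi|>0$. Then $|Y|\le\delta A$ on $I$. If $\nu\ge\delta$ throughout $I$, then \eqref{eq:Y} gives $A\le\delta A/\cos^2\beta$, which is false for small $\delta$. Since $\nu$ is $1$-Lipschitz, we conclude that $\nu\le2\delta$ on $J$.

At $t_0$ we have $c\cdot E=0$ and
\[
-2\delta\le h-\nu=c\cdot u=c_3\sin\gamma-c_1\cos\gamma\le\sin\beta .
\]
For small $\delta$ it follows that $|c\cdot N|\ge\cos\beta$ at $t_0$, and that $|c\cdot N|\ge\frac12\cos\beta$ on $J$. The other term in the parentheses of \eqref{eq:g} is at most $2\delta\tan\beta$ in absolute value. So $\nu\gamma'$ is strictly monotone on each free interval in $J$. It vanishes at both ends of a link, and hence $J$ contains no link.
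\end{proof}

To remove the dependence on $T$, fix the two end directions. Suppose first that $p_3\ge|\hat p|\tan\gamma^++K_0$, for a large constant $K_0$. Let $T^*$ be given by \eqref{eq:steep}, and consider the pitch profile \eqref{eq:ramp} of length $T^*$. The horizontal length of its middle part exceeds $|\hat p|$ by a large constant. A segment of length $4r$ followed by a planar Dubins path joins the ends of the middle part with length $|\hat p|+O(1)$. Lemma \ref{lem:planar} now gives an admissible path of length $T^*$ with at most six arcs.

This path is shortest. Indeed, the altitude of any path of length $T$ with these end directions is at most the altitude $Z(T)$ of the profile \eqref{eq:ramp}. The derivative $Z'(T)$ is the sine of the peak pitch of that profile, and the peak is nondecreasing in $T$. Let $T<T^*$. If the peak is nonpositive, then $Z(T)\le0<p_3$. If it is positive, then $Z(T)<Z(T^*)=p_3$. The case $p_3\le|\hat p|\tan\gamma^--K_0$ is symmetric.

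Any instance can be brought into the first case by descending along a helix. So admissible paths always exist, and bounded displacements are reached with bounded length. Shortest paths exist by compactness, and we take the fixed end directions to be those of a shortest path.

In the remaining case, $p$ is within $K_0$ of a point $sd$ with $s\ge0$ and $d\in\Sigma$. Turn to $d$, go straight for a distance $s$, and correct the bounded error. This shows that a shortest path $u$ has length $T\le|p|+O(1)$. If $|p|$ is below a large constant, Lemma \ref{lem:count} completes the proof.

Otherwise, $|\hat p|$ is at least a constant multiple of $|p|$, and
\[
\int_0^T\big(1-u\cdot p/|p|\big)\,dt=T-|p|=O(1).
\]
Hence the heading differs from that of $p$ by more than $\pi/4$ only for a total time $O(1)$. Choose times $t_1=O(1)$ and $t_2=T-O(1)$ at which it does not. The part of $u$ on $[t_1,t_2]$ has displacement $p+O(1)$. The horizontal part of this displacement is longer than $D$ and makes an acute angle with the headings at $t_1$ and $t_2$. Theorem \ref{thm:far} therefore applies to it, with $\alpha_1=\alpha_2=0$.

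Each of the three parts of $u$ is shortest for its own end data. Replace the middle part by at most nine arcs, and apply Lemma \ref{lem:count} to the two outer parts. \hfill$\square$

\section{Sharpness in the Special Case of Fixed Headings}\label{sec:special}

The counts in Theorem \ref{thm:far} are already attained when each $\Theta_i$ is a single heading.

\begin{theorem}\label{thm:sharp}
For every pair of pitch limits there are instances with fixed end headings and arbitrarily large $|p|$ that satisfy the hypothesis of Theorem \ref{thm:far} and whose only shortest path is $HBCSCBH$, with no arc degenerate. If $\gamma^+\ne-\gamma^-$, the same holds for $HBHBSBHBH$. In these paths the arcs $H$ have nonconstant torsion.
\end{theorem}

\begin{proof}
Given a turn to $b$ for a vector $c$, prescribe $b$ at both targets. Let $p$ be the displacement of the reversed turn, a long segment along $\bar u$, and the turn. Since $\psi_b<\pi$, the hypothesis of Theorem \ref{thm:far} holds when the segment is long enough. By Lemma \ref{lem:cert}, this is the only path of its length $T$ that attains $\sigma_T(c)$. By \eqref{eq:lin}, no shorter path has displacement $p$. So it suffices to construct turns $CBH$ and $BHBH$.

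For $CBH$, take $c=\bar u=(1,0,0)$. The great circle $w=\tan\gamma^+\sin\psi$ touches the upper limit at $\psi=\pi/2$, where $\mu=\tan\gamma^+>0$. Follow the limit for a short time with $\cos\gamma\,d\kappa=\mu\,dt$. This satisfies \eqref{eq:m} and makes $j>0$. Then continue briefly with $\kappa=0$. The new arc enters the band because $\nu\gamma''=-\mu<0$, and it is an $H$.

For $BHBH$, assume by symmetry that $\gamma^+<-\gamma^-$. Give $c$ heading $0$ and a pitch strictly between $\gamma^+$ and $-\gamma^-$. Choose $b$ at the lower limit, with heading so close to $\pi$ that $c\cdot N<0$ at $b$. Since $c\neq\bar u$, the turn to $b$ begins with a $B$ at the upper limit, which makes $j>0$. At its end $\psi'>0$, $\gamma'\le0$ and $c\cdot E<0$, so
\[
j=\nu(\cos\gamma\,\psi'\,c\cdot N-\gamma'\,c\cdot E)<0 .
\]
By \eqref{eq:j}, the turn contains a $B$ at the lower limit. Cut the turn at an interior time of this arc where $\mu<0$ and $j\ne0$, and continue briefly with $\kappa=0$. This gives a turn $BHBH$.

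Each $H$ begins at a contact where $\nu'=c_1\sin\psi\ne0$. Its torsion $-j/\nu^2$ is therefore not constant.
\end{proof}

In particular, paths made only of segments, circular arcs and circular helices do not suffice, however far apart the targets are.

\end{document}
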